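# The Sharp Logarithmic Worst-Case Rate of a Restarted Four-Term Conjugate Gradient Method under the Weak Wolfe Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alhawarat et al. recently proposed a four-term Polak–Ribière–Polyak (PRP) Conjugate Gradient Method (CGM) and stated a convergence theorem, without a rate, for the weak Wolfe line search. This study determines the best rate that such a theorem can have. Suppose that the level set is bounded, the gradient has Hölder smoothness of order $p\ge1$, and the method is restarted whenever its conjugate parameter is negative. We prove that the least of the first $k$ gradient norms is $O((\log k)^{-p})$. For each $p$, we construct one function of two variables and one sequence of weak Wolfe steps that attain this order at every $k$. The worst-case number of iterations is therefore $\exp(\Theta(\varepsilon^{-1/p}))$. The conjugate parameter stays positive in these examples, so the lower bound also applies to the original method. No polynomial bound holds even for $C^\infty$ functions, whereas the restarted method has one if the function is real analytic or the steps satisfy the strong Wolfe conditions. Finally, if the parameter is truncated without a restart, weak Wolfe steps need not give convergence at all.

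**Keywords:** Conjugate gradient method; Inexact line search; Descent condition; Worst-case complexity; Lower bound

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ has gradient $g$. A CGM produces the points

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0,\quad k=1,2,\dots \tag{2}$$

We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $g_k^{\min}=\min_{i\le k}\|g_i\|$. For $0<\delta<\frac12$ and $\delta<\sigma<1$, the Weak Wolfe–Powell (WWP) line search [2] requires

$$f(x_{k+1})\le f(x_k)+\delta g_k^Ts_k, \tag{3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{4}$$

The Strong Wolfe–Powell (SWP) line search replaces (4) by

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{5}$$

The PRP method [3] takes $d_k=-g_k+\beta_k^{PRP}d_{k-1}$ with $\beta_k^{PRP}=g_k^Ty_{k-1}/\|g_{k-1}\|^2$. In 1984, Powell [4] showed that it can cycle. In 1992, Gilbert and Nocedal [5] proved $\liminf\|g_k\|=0$ for the parameter $\max\{\beta_k^{PRP},0\}$, assuming WWP steps and sufficient descent. In 2001, Dai and Liao [6] introduced a correction proportional to $g_k^Ts_{k-1}$. In 2006, Zhang, Zhou and Li [7] added a multiple of $y_{k-1}$ to the PRP direction, which gives sufficient descent for every step length.

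Alhawarat et al. [1] combined these ideas with a fourth term:

$$d_k=-g_k+\eta_kd_{k-1}-\theta_k(y_{k-1}+s_{k-1}), \tag{6}$$

$$\eta_k=\frac{g_k^Ty_{k-1}-t\,g_k^Ts_{k-1}}{\|g_{k-1}\|^2},\qquad \theta_k=\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2},\qquad t>0. \tag{7}$$

Their Theorem 3.4 asserts $\liminf\|g_k\|=0$ for WWP steps when the parameter is kept nonnegative and sufficient descent holds.

Rates are known for other methods. Steepest descent reaches $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations, and this is essentially sharp [8]. Chan–Renous-Legoubin and Royer [9] and Mohammad et al. [10] obtained polynomial bounds for CGMs whose restart tests limit $\|d_k\|$. Das Gupta et al. [11] studied worst cases of PRP for strongly convex functions and exact line search. None of these results covers (6), where the sign of $\eta_k$ is the only safeguard.

We show that the worst case of (6) is far from polynomial, and that it improves with every additional derivative of $f$. For $p\ge1$, write $p=i+\nu$ with $i$ an integer and $0<\nu\le1$. Let $\mathcal F_p$ be the class of functions for which $g\in C^i$ and $D^ig$ is locally Hölder continuous with exponent $\nu$. Thus $\mathcal F_1$ means a locally Lipschitz gradient, and $\mathcal F_2$ a locally Lipschitz Hessian. Table 1 lists the results.

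**Table 1:** Bounds on $g_k^{\min}$ for (6) with a restart when $\eta_k<0$, on a bounded level set

| Function class | Line search | Upper bound | Attained with $n=2$ |
|---|---|---|---|
| $\mathcal F_p$ | WWP | $O((\log k)^{-p})$ | the same order |
| $C^\infty$ | WWP | faster than every power of $1/\log k$ | at least as slow as any prescribed rate of this kind |
| Real analytic | WWP | $O(k^{-c})$ for some $c>0$ | not determined |
| $\mathcal F_1$ | SWP | $O(k^{-c})$ for some $c>0$ | not determined |

Our examples prescribe the iterates first and interpolate $f$ afterwards, as in the nonconvergence examples of [4, 12, 13]. The mechanism is specific to (6): the term $-\theta_ks_{k-1}$ can reverse the search direction while $\eta_k>0$. The iterates can then travel back and forth along a segment exponentially many times.

## 2. The search direction

The analysis in [1] keeps the parameter nonnegative by using

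$$d_k=-g_k+\max\{\eta_k,0\}\,d_{k-1}-\theta_k(y_{k-1}+s_{k-1}). \tag{8}$$

Section 5 shows that (8) need not converge under WWP. For the upper bounds we therefore use a restart.

**Algorithm 1**

Step 1. Choose $x_1$ and set $d_1=-g_1$, $k=1$.

Step 2. If $g_k=0$, stop.

Step 3. Choose any $\alpha_k$ satisfying (3) and (4), and compute $x_{k+1}$ from (2).

Step 4. Increase $k$ by one. If $\eta_k\ge0$, compute $d_k$ from (6). Otherwise restart with $d_k=-g_k$. Go to Step 2.

A run with $\eta_k>0$ for all $k\ge2$ is at once a run of (6), of (8) and of Algorithm 1. Our lower bounds use only such runs.

Put $\tau=t+1$. Since $s_{k-1}=\alpha_{k-1}d_{k-1}$, equation (6) is equivalent to

$$d_k=-g_k+\frac{(g_k^Ty_{k-1}-\tau g_k^Ts_{k-1})\,d_{k-1}-(g_k^Td_{k-1})\,y_{k-1}}{\|g_{k-1}\|^2}. \tag{9}$$

Throughout the paper,

$$u_k=\frac{d_k}{\|d_k\|},\qquad q_k=-g_k^Tu_k,\qquad r_k=\frac{\|d_k\|}{\|g_k\|}.$$

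## 3. Global convergence rate of Algorithm 1

**Assumption 1**

A. The set $\Omega=\{x:f(x)\le f(x_1)\}$ is bounded.

B. The gradient $g$ is locally Lipschitz on $\mathbb R^n$.

Fix a closed ball $K$, of diameter $D$, that contains all points within distance $1$ of $\Omega$. On $K$, let $g$ have Lipschitz constant $L$ and norm at most $B$. In this section, $C$ denotes constants that depend only on $f,x_1,t,\delta,\sigma$ and, where it appears, $p$.

### 3.1 The descent property

The next lemma records the descent identity of [1] and Zoutendijk's condition [14].

**Lemma 3.1.** A direction given by (6) satisfies

$$-g_k^Td_k=\|g_k\|^2+\tau\frac{(g_k^Ts_{k-1})(g_k^Td_{k-1})}{\|g_{k-1}\|^2}\ge\|g_k\|^2. \tag{10}$$

Hence Algorithm 1 has $r_k\ge1$ and $q_k\ge\|g_k\|/r_k$. Under Assumption 1,

$$\sum_kq_k^2\le Z:=\frac{L\,(f(x_1)-\min f)}{\delta(1-\sigma)}. \tag{11}$$

**Proof.** The inner product of (9) with $g_k$ gives (10). By (4), $(1-\sigma)q_k\le y_k^Tu_k\le L\|s_k\|$. Then (3) gives $f(x_k)-f(x_{k+1})\ge\delta(1-\sigma)q_k^2/L$, and we sum over $k$. ■

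### 3.2 Convergence rate for general nonlinear functions

For a segment $\{x+\xi u:\xi\in I\}\subset K$ with $\|u\|=1$, put $\Gamma(\xi)=g(x+\xi u)$. Define

$$V(\varepsilon)=\sup\int_I\frac{\|\Gamma'(\xi)\|}{\varepsilon+\|\Gamma(\xi)\|}\,d\xi\ \le\ \frac{LD}{\varepsilon}, \tag{12}$$

where the supremum is over all such segments.

In Lemmas 3.2 and 3.3, Assumption 1 holds, $0<\varepsilon\le\frac12$, and a run of Algorithm 1 has $\|g_k\|\ge\varepsilon$ for $k\le N$. We set $\rho_k=r_k/r_{k-1}$ and $c_k=-g_k^Td_k/\|g_k\|^2\ge1$.

**Lemma 3.2.** There is $P=\varepsilon^{-C}\ge32(L+1)D/\varepsilon$ such that $\rho_k\le P$ for $2\le k\le N$. If there is no restart at $k$, then also

$$\rho_k\le\frac{2\|y_{k-1}\|}{\|g_{k-1}\|}+P\big(q_{k-1}+\sqrt{q_k}\big), \tag{13}$$

$$\|u_k-u_{k-1}\|\le P\big(q_k+\sqrt{q_k/\rho_k}\big). \tag{14}$$

If in addition the steps satisfy (5), then

$$c_k\le1+Pq_{k-1}c_{k-1},\qquad\|u_k-u_{k-1}\|\le Pq_kc_{k-1}. \tag{15}$$

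**Proof.** A restart gives $\rho_k\le1$, so suppose there is none. Write $\lesssim$ for an inequality up to a factor $\varepsilon^{-C}$. Put $\ell=\|s_{k-1}\|\le D$ and $e=g_k^Tu_{k-1}$. From (9),

$$\rho_k\le\frac1{r_{k-1}}+\frac{2\|y_{k-1}\|}{\|g_{k-1}\|}+\frac{\tau\ell|e|}{\|g_k\|\|g_{k-1}\|}\lesssim1.$$

Dividing (10) by $\|d_k\|$ gives $q_k\ge\tau\ell e^2/(\rho_k\|g_k\|\|g_{k-1}\|)$. Hence $\ell|e|\lesssim\sqrt{q_k\rho_k}\lesssim\sqrt{q_k}$. Since $1/r_{k-1}\lesssim q_{k-1}$, we obtain (13).

Let $v=-g_k-\theta_k(y_{k-1}+s_{k-1})$. Then $u_k=v/\|d_k\|+\kappa u_{k-1}$ with $\kappa\ge0$. Taking norms gives $|1-\kappa|\le\|v\|/\|d_k\|$. As $\|y_{k-1}+s_{k-1}\|\le(L+1)\ell$, it follows that

$$\|u_k-u_{k-1}\|\le\frac{2\|v\|}{\|d_k\|}\lesssim q_k+\frac{\ell|e|}{\rho_k}\lesssim q_k+\sqrt{q_k/\rho_k}.$$

Under (5), we have $|e|\le q_{k-1}$ and $|\theta_k|\le c_{k-1}$. The first part of (15) follows from $c_k=1+\tau\ell e\theta_k/\|g_k\|^2$. The second follows from $\|v\|\lesssim c_{k-1}$ and $1/\|d_k\|\lesssim q_k$. ■

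Gilbert and Nocedal [5] used the fact that a nearly straight path in $\Omega$ has bounded length. The next lemma refines this idea.

**Lemma 3.3.** Let $1\le k_0\le k_1\le N$. Suppose that, for $k_0<k\le k_1$, there is no restart and $P(q_{k-1}+\sqrt{q_k})\le\frac14$. Suppose also that $\sum_{k_0<k\le k_1}\|u_k-u_{k-1}\|\le1/P$. Then

$$\log(r_{k_1}/r_{k_0})\le12V(\varepsilon)-(k_1-k_0)\log2.$$

**Proof.** For $k_0\le k\le k_1$, put $\Lambda_k=\sum_{k_0\le i<k}\|s_i\|$ and $z_k=x_{k_0}+\Lambda_ku_{k_0}$. Then $\|z_k-x_k\|\le\Lambda_k/P$. Hence $\Lambda_k\le D+\Lambda_k/2$, and $\|z_k-x_k\|\le2D/P$. By the choice of $P$, the points $z_k$ lie in order on a segment in $K$, and $\|g(z_k)-g_k\|\le\varepsilon/16$. Set

$$\Delta_k=\frac{\|g(z_k)-g(z_{k-1})\|}{\varepsilon+\|g(z_{k-1})\|}.$$

The denominator is at most $3\|g_{k-1}\|$, so $2\|y_{k-1}\|/\|g_{k-1}\|\le6\Delta_k+\frac14$. By (13),

$$\rho_k\le\tfrac12+6\Delta_k\le\tfrac12(1+\Delta_k)^{12}.$$

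Between $z_{k-1}$ and $z_k$, we have $\|\Gamma\|\le\|g(z_{k-1})\|+l$, where $l$ is the arc length of $\Gamma$ measured from $z_{k-1}$. The integral in (12) over this piece is therefore at least $\log(1+\Delta_k)$. Summing over $k$ finishes the proof. ■

**Theorem 3.1.** Let Assumption 1 hold and $0<\varepsilon\le\frac12$. If a run of Algorithm 1 has $\|g_k\|\ge\varepsilon$ for $k\le N$, then

$$\log N\le C\big(V(\varepsilon)+\log(1/\varepsilon)\big).$$

If all its steps satisfy SWP, then $N\le\varepsilon^{-C}$.

**Proof.** Write $V=V(\varepsilon)$ and set

$$M=\Big\lceil\frac{12V+1}{\log2}\Big\rceil,\qquad\zeta=\big(2MP^2\exp(12V+1)\big)^{-4}.$$

Consider the blocks $\{1+iM,\dots,1+(i+1)M\}$ contained in $\{1,\dots,N\}$. Call a block *quiet* if $q_k\le\zeta$ throughout it. By (11), at most $2Z/\zeta^2$ blocks are not quiet. Across each of these, $\log r_k$ increases by at most $M\log P$.

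A quiet block contains no restart, because a restart has $q_k=\|g_k\|\ge\varepsilon>\zeta$. Among the last $M$ indices of a quiet block, call $k$ a *drop* if $\rho_k\le\sqrt\zeta$. At the other indices, (14) gives

$$\|u_k-u_{k-1}\|\le2P\zeta^{1/4}\le\frac1{MP},$$

and $P(q_{k-1}+\sqrt{q_k})\le2P\sqrt\zeta\le\frac14$. If there are $w$ drops, the other indices form at most $w+1$ intervals, and Lemma 3.3 applies to each. The change of $\log r_k$ across the block is thus at most

$$12V(w+1)-(M-w)\log2+\tfrac w2\log\zeta\ \le\ 12V-M\log2\ \le\ -1.$$

Since $r_1=1$ and $r_k\ge1$, there are at most $2Z\zeta^{-2}M\log P$ quiet blocks. Therefore

$$N\le M\big(1+2Z\zeta^{-2}(1+M\log P)\big),$$

which proves the first claim.

For SWP steps, take $\zeta=(2MP^2)^{-2}$ instead, and put $\bar c_k=\max\{c_k,2\}$. A restart has $c_k=1$, so (15) gives $\bar c_k\le(1+PB)\bar c_{k-1}$ for all $k$. If $q_{k-1}\le\zeta$, then $c_k\le1+c_{k-1}/4$. In that case $\bar c_k\le\bar c_{k-1}$, and $c_k>2$ forces $\bar c_k\le\bar c_{k-1}/2$. Hence at most $Z\zeta^{-2}(1+\log_2(1+PB))$ indices have $c_k>2$.

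Now call a block quiet if $q_k\le\zeta$ and $c_k\le2$ throughout it. By (15), Lemma 3.3 applies to the whole block, so $\log r_k$ again falls by at least $1$. By (12), both $M$ and the number of other blocks are at most $\varepsilon^{-C}$. The same count gives $N\le\varepsilon^{-C}$. ■

It remains to estimate $V$. The first bound below is related to known estimates for roots of smooth functions [15]. We give a direct proof by local polynomial approximation, in the manner of Yomdin [16].

**Lemma 3.4.** Let $0<\varepsilon\le\frac12$. If $f\in\mathcal F_p$, then $V(\varepsilon)\le C\varepsilon^{-1/p}$. If $f$ is real analytic, then $V(\varepsilon)\le C\log(1/\varepsilon)$.

**Proof.** Let $T(\lambda)$ be the integral of $\|\Gamma'\|$ over $\{\xi\in I:\|\Gamma(\xi)\|\le\lambda\}$. Splitting according to the size of $\|\Gamma\|$, we bound the integral in (12) by

$$\sum_{0\le i\le C\log(1/\varepsilon)}\frac{2\,T(2^i\varepsilon)}{2^i\varepsilon}. \tag{16}$$

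The case $p=1$ is contained in (12). For $p>1$, divide $I$ into at most $1+D\lambda^{-1/p}$ intervals of length at most $\lambda^{1/p}$. On each of them, a Taylor polynomial $Q$ of degree $\lceil p\rceil-1$ satisfies $\|\Gamma-Q\|\le C\lambda$ and $\int\|\Gamma'-Q'\|\le C\lambda$.

Since $\|Q\|^2$ is a polynomial, the set where $\|Q\|\le(C+1)\lambda$ consists of at most $\lceil p\rceil$ intervals. On each such interval $I'$, Markov's inequality $|I'|\sup_{I'}\|Q'\|\le2(\deg Q)^2\sup_{I'}\|Q\|$ gives $\int_{I'}\|Q'\|\le C\lambda$. Thus $T(\lambda)\le C\lambda(1+\lambda^{-1/p})$, and (16) is at most $C\varepsilon^{-1/p}$.

For analytic $f$, we use Gabrielov's finiteness theorem [17]: the fibres of a compact semianalytic set under a coordinate projection have a uniformly bounded number of connected components. Apply it to the zeros of each coordinate of $\Gamma'$, with $(x,u)$ as parameters. Each coordinate of $\Gamma$ then has at most $C$ intervals of monotonicity. Hence $T(\lambda)\le C\lambda$, and (16) gives the claim. ■

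**Theorem 3.2.** Under Assumption 1, every run of Algorithm 1 satisfies the following for $k\ge2$.

(a) If $f\in\mathcal F_p$, then $g_k^{\min}\le C(\log k)^{-p}$. If $f\in C^\infty$, this holds for every $p$.

(b) If $f$ is real analytic, or if all steps satisfy SWP, then $g_k^{\min}\le Ck^{-1/C}$.

**Proof.** Apply Theorem 3.1 and Lemma 3.4 with $\varepsilon=\min\{g_k^{\min},\frac12\}$, and recall that $g_k^{\min}\le B$. ■

## 4. Lower bounds and discussion

The main result is that Theorem 3.2(a) cannot be improved.

**Theorem 4.1.** Let $t>0$, and consider either of the following cases.

(a) $p\ge1$ and $b_k=(\log(k+1))^{-p}$.

(b) $\{b_k\}$ is positive and nonincreasing, and $b_k(\log k)^p\to0$ for every $p$.

Then there is $f:\mathbb R^2\to\mathbb R$ with bounded level sets, with $f\in\mathcal F_p$ in case (a) and $f\in C^\infty$ in case (b), that has the following property. There is an infinite run of (2) and (6), with $d_1=-g_1$, such that:

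- every step satisfies WWP, for all permitted $\delta$ and $\sigma$;
- $\eta_k>0$ and $\beta_k^{PRP}>0$ for all $k\ge2$;
- $g_k^{\min}\ge c\,b_k$ for some $c>0$ and all $k$.

Until $f$ is defined, we choose the vectors $g_k$ and the step lengths freely, and compute $d_k$ from (6). We call $(x_k,g_k,d_k)$ a *state*. A step is *admissible* if $g_{k+1}^Td_k\ge0$ and $\eta_{k+1}>0$. Its *cost* is $-g_k^Ts_k$, which is positive by (10). Constants in $O(\cdot)$ depend only on $t$.

### 4.1 Exact steps

Let $J$ be the counterclockwise rotation by $\pi/2$, and put $a_k=g_k^TJu_k$. An *exact step with value $a$* has any positive length and ends with $g_{k+1}=aJu_k$.

**Lemma 4.1.** If $a(a-a_k)>0$, an exact step with value $a$ is admissible. It turns the direction through an angle $\psi\in(0,\pi/2)$, clockwise if $a>0$ and counterclockwise otherwise, and

$$\cot\psi=\frac{|a-a_k|\,r_k}{\|g_k\|},\qquad r_{k+1}=\frac1{\sin\psi},\qquad q_{k+1}=|a|\sin\psi.$$

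A following exact step with value $-\kappa a$, where $\kappa>0$, is admissible and turns the other way through an angle $\psi'<\psi$. If $\kappa=1$, then $\psi'=\psi/2$.

**Proof.** We have $\theta_{k+1}=0$, $\eta_{k+1}=a(a-a_k)/\|g_k\|^2$ and $d_{k+1}=\eta_{k+1}\|d_k\|u_k-aJu_k$. This gives the displayed formulas and $a_{k+1}=a\cos\psi$. Applying them to the next step gives $\cot\psi'=(\kappa+\cos\psi)/\sin\psi$. ■

### 4.2 Exponentially many steps along one segment

**Lemma 4.2.** Let $m$ be an even integer that is sufficiently large in terms of $t$. Put $h=1/m$ and $\omega=2^{-m/12}$, and let $\omega\le\varepsilon\le h$. Let $(x,g,d)$ be a state with

$$\|g\|=\varepsilon,\qquad g^Td=-\varepsilon^2,\qquad\|d\|\ge\varepsilon\omega^{-7},$$

and put $u=d/\|d\|$. The state can be continued by finitely many admissible steps, at least $1/\omega$ in number, such that:

(i) The total cost is at most $\varepsilon h$, and all gradient norms lie in $[\varepsilon/2,2\varepsilon]$.

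(ii) Every point lies within $\omega$ of one of the *sites* $x+ihu$, $i=-1,0,\dots,2m-2$.

(iii) If $x_k$ and $x_l$ lie near the same site and $k<l$, then $g_l=g_k$ and $g_k^T(x_l-x_k)=\sum_{k\le i<l}g_i^Ts_i$. This includes the initial point.

(iv) The last state has $\|u_k+u\|\le\omega$, $q_k\le\varepsilon\omega$ and $a_k\ge\varepsilon/2$.

**Proof.** *Scaling.* Measure positions from $x$ in units of $h$. Measure gradients and directions in units of $\varepsilon$. Costs are then in units of $\varepsilon h$. Formulas (7), (9) and (10) keep their form, with $t$ and $\tau$ replaced by $tS$ and $\tau S$, where $S=h/\varepsilon\in[1,1/\omega]$.

*A reference polygon.* Put $\mu=(2t+1)S\omega^6=O(\omega^5)$, and define

$$G_i=\big(\omega^4,\,(-1)^{i+1}\sqrt{1-\omega^8}\big)\quad(1\le i\le m-2),$$

$$G_{m-1}=(0,1),\qquad G_m=(\omega^6,\,1+\mu).$$

Extend this to all integers by $G_{i+m}=-G_i$.

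Define points $w_i$ by $w_1=0$ and $w_{i+1}-w_i\perp G_i$. The first coordinate of $w_{i+1}-w_i$ is taken to be $1$ for $i=0$ and $2$ for $1\le i\le m-1$, and it changes sign when $i$ increases by $m$. Then $w_{i+2m}=w_i$. Over one period, the first coordinates of the $w_i$ take each of the values $-1,0,\dots,2m-2$ once. The second coordinates are $O(m\omega^4)$.

Let $v_i$ be the unit vector along $w_{i+1}-w_i$. Direct substitution gives

$$G_{i+1}=-G_i+O(\omega^4),\qquad\tfrac12\omega^4\le G_{i+1}^Tv_i\le3\omega^4\qquad(0\le i\le m-2). \tag{17}$$

For $i=m-1$, we have $v_i=(1,0)$ and $G_{i+1}-G_i=(\omega^6,\mu)$. So for every $i$, the vector $y=G_{i+1}-G_i$ satisfies

$$0<\frac{\|y\|}{y^Tv_i}=O(\omega^{-4}). \tag{18}$$

The system $G_i^Tz=G_{i+1}^Tz=-1$ therefore has the unique solution

$$z_{i+1}=\frac1{\|G_i\|^2}\Big(-G_i+\frac{y^TG_i}{y^Tv_i}\,v_i\Big)=O(\omega^{-4}).$$

*The induction claim.* Formula (6) is invariant under isometries. We may thus choose orthonormal coordinates, of either orientation, in which $g=G_1$ and $d^Tv_1>0$. Number the states from $i=1$, and let $\lambda_i$ be the total cost before state $i$. For $i\le2/\omega$, we arrange that state $i$ has gradient $G_i$ and

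$$x_i=w_i+\lambda_iz_i,\qquad q_i\le3\tau\omega^6,\qquad u_i^Tv_i>0,\qquad\|d_i\|\ge\omega^{-7}\big(\tfrac32\big)^{(i\bmod m)-1}, \tag{19}$$

with all steps admissible and of length at most $3$. This holds for $i=1$, where $q_1=1/\|d_1\|\le\omega^7$.

Assume it holds up to $i$. Then $\lambda_i=O(\omega^5)$, and $u_i=v_i+O(q_i)$ because $G_i\perp v_i$. By the symmetry of the polygon, we may read the subscripts of $G,w,v,z$ as if $0\le i\le m-1$.

*The step length.* Put $x'=w_{i+1}+\lambda_iz_{i+1}$. Since $G_i^T(x'-x_i)=0$, we have $x'-x_i=\ell'v_i$, where $\ell'=\|w_{i+1}-w_i\|+O(\omega)$. We take a step of length

$$\ell=\ell'\,\frac{y^Tv_i}{y^Tu_i}=\|w_{i+1}-w_i\|+O(\omega),$$

where the estimate uses (18). Thus $0<\ell\le3$. The new point satisfies $y^T(x_{i+1}-x')=0$ and $G_i^T(x_{i+1}-x')=-\ell q_i$. Hence

$$x_{i+1}=x'+\ell q_iz_{i+1}=w_{i+1}+\lambda_{i+1}z_{i+1}.$$

With $e=G_{i+1}^Tu_i$, the scaled formulas read

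$$\|G_i\|^2\eta_{i+1}=G_{i+1}^Ty-tS\ell e,$$

$$d_{i+1}=-G_{i+1}+\frac{\|d_i\|}{\|G_i\|^2}\Big[(G_{i+1}^Ty-\tau S\ell e)\,u_i-e\,y\Big],$$

$$q_{i+1}\|d_{i+1}\|=\|G_{i+1}\|^2+\frac{\tau S\ell e^2\|d_i\|}{\|G_i\|^2}.$$

*Case 1: $0\le i\le m-2$, where the direction doubles.* By (17), $0<e\le4\omega^4$ and $G_{i+1}^Ty=2+O(\omega^4)$. Also $Se=O(\omega^3)$. The step is therefore admissible, and

$$d_{i+1}=\|d_i\|\big(2u_i+O(\omega)\big),\qquad q_{i+1}=O(\omega^7+S\omega^8)=O(\omega^7).$$

Both $v_i$ and $v_{i+1}$ equal $(1,0)+O(\omega^4)$, so (19) holds at $i+1$.

*Case 2: $i=m-1$, where the direction reverses.* The preceding step belongs to Case 1, so $u_i=(1,0)+O(\omega^7)$. Consequently

$$e=\omega^6(1+O(\omega)),\qquad\ell=2+O(\omega),\qquad G_{i+1}^Ty=(2t+1)S\omega^6(1+O(\omega)).$$

It follows that

$$\eta_{i+1}=S\omega^6(1+O(\omega))>0,\qquad G_{i+1}^Ty-\tau S\ell e=-S\omega^6(1+O(\omega)).$$

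The step is admissible, yet the coefficient of $u_i$ is negative. Moreover $\|ey\|=O(S\omega^{12})$. Since $\frac32>\sqrt2$, for large $m$ we have

$$S\omega^6\|d_i\|\ge\omega^{-7}\,2^{-m/2}\big(\tfrac32\big)^{m-2}\ge2\omega^{-7}.$$

Therefore

$$d_{i+1}=-S\omega^6\|d_i\|\big(u_i+O(\omega)\big),\qquad\|d_{i+1}\|\ge\omega^{-7},\qquad q_{i+1}=2\tau\omega^6(1+O(\omega)).$$

As $v_m=(-1,0)+O(\omega^6)$, (19) again holds at $i+1$. This completes the induction.

*The four properties.* In scaled units, the cost is $O(\omega^5)$, $x_i=w_i+O(\omega)$ and $u=(1,0)+O(\omega^4)$. In the original units, each point is thus within $O(h\omega+\omega^4)$ of its site, which is less than $\omega$ for large $m$. This proves (i) and (ii).

Two states $i$ and $i'$ lie near the same site exactly when $i\equiv i'\pmod{2m}$. In that case (19) gives $G_i^T(x_{i'}-x_i)=-(\lambda_{i'}-\lambda_i)$, which is (iii).

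Finally, take two consecutive indices in $[1+1/\omega,\,2/\omega]$ that are congruent to $m+1$ and $m+2$ modulo $2m$. At both, $u_i=-u+O(\omega^4)$ and $q_i=O(\omega^7)$. Their gradients are nearly opposite unit vectors, nearly orthogonal to $u$. So one of them satisfies (iv) in the original units and orientation, and we stop there. ■

### 4.3 One function for all accuracies

**Proof of Theorem 4.1.** Put $m_j=2^j$, $h_j=2^{-j}$ and $\omega_j=2^{-m_j/12}$. Define

$$\varepsilon_j=h_j^p\ \text{ in case (a)},\qquad\varepsilon_j=\max\Big\{\omega_j,\ \sup_{k\ge1/\omega_{j-1}}b_k\Big\}\ \text{ in case (b)}.$$

Note that $1/\omega_{j-1}=2^{m_j/24}$. Hence, in case (b), $\varepsilon_j/h_j^p\to0$ for every $p$. In both cases $\varepsilon_j$ is nonincreasing. We fix $j_0$ so large that $\omega_j\le\varepsilon_j\le h_j$ for $j\ge j_0-1$ and that the estimates below hold.

*The stages.* Define

$$E_j=(-1)^j(\cos h_j,\sin h_j),\qquad R_j=\{XE_j+YJE_j:\ 2\le X\le8,\ |Y|\le2h_j^2\}.$$

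We start from

$$x_1=3E_{j_0-1},\qquad g_1=\varepsilon_{j_0-1}\tan(3h_{j_0}/2)\,E_{j_0-1},\qquad d_1=-g_1.$$

Stage $j\ge j_0$ begins at a state with

$$x_k\in R_{j-1},\qquad\|u_k+E_{j-1}\|\le h_{j-1}^2. \tag{20}$$

For $j>j_0$, this state will also be the last state of Lemma 4.2 with parameters $m_{j-1}$ and $\varepsilon_{j-1}$.

Write $h=h_j$ and $m=m_j$, and use coordinates $(X,Y)$ in the frame $(E_j,JE_j)$. By (20), $u_k$ has polar angle $\phi=h+O(h^2)$. The ray from $x_k$ starts at $X<-1$ and passes within $O(h^2)$ of the origin. The stage has three parts.

*Part A.* Take an exact step to the line $X=h$, with value

$$a=a_k+\frac{\|g_k\|}{r_k}\cot\frac{3\phi}2.$$

The new point is $(h,O(h^2))$. By Lemma 4.1, the new direction has polar angle $-\phi/2$. If $j=j_0$, then $a=\varepsilon_{j-1}$. Otherwise $\|g_k\|/r_k\le q_k\le\varepsilon_{j-1}\omega_{j-1}$ by Lemma 4.2(iv). In both cases $\varepsilon_{j-1}/2\le a\le3\varepsilon_{j-1}$.

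*Part B.* Take $m+1$ further exact steps with alternating signs. The first $m$ values have modulus $a$, and the last has modulus $\varepsilon_j$. By Lemma 4.1, the polar angle after $i\le m$ of these steps is $\phi(-\frac12)^{i+1}$. Choose their lengths as follows.

- The first step ends on $X=1$, at the point $(1,-h/2+O(h^2))$.
- The second step ends on $Y=0$, at $X=3+O(h)$.
- Each remaining step increases $X$ by $2h$.

The remaining points satisfy $|Y|\le2h\sum_{i\ge2}\tan(2^{-i-1}\phi)\le h^2$. The last has $X=5+O(h)$. The last turning angle is less than $3\phi\,2^{-m-1}$. So the last state has polar angle at most $2^{-m}$ in modulus, and it has $r\ge2^m\ge\omega_j^{-7}$ and $g^Td=-\varepsilon_j^2$.

*Part C.* Apply Lemma 4.2 with parameters $m_j$ and $\varepsilon_j$. Its points have $5-O(h)\le X\le7+O(h)$ and $|Y|\le h^2+2^{1-m}+\omega_j\le2h^2$, so they lie in $R_j$. Its last direction is within $\omega_j+2^{-m}\le h^2$ of $-E_j$. Thus (20) holds for stage $j+1$.

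*Function values.* Parts A and B have total length $O(1)$, and each of their steps starts with $q=O(\varepsilon_{j-1}h_j)$. Together with Lemma 4.2(i), this shows that stage $j$ costs $O(\varepsilon_{j-1}h_j)$. Define $f_k=-\sum_{i\ge k}g_i^Ts_i$. Every point $x_k$ produced in stage $j$ then satisfies

$$0<f_k=O(\varepsilon_{j-1}h_j),\qquad\varepsilon_j/2\le\|g_k\|\le3\varepsilon_{j-1}. \tag{21}$$

*Disjoint discs.* The *centres* of stage $j$ are the points produced in Parts A and B, together with the first point visited near each site in Part C. The last point of Part B is counted once. We regard $x_1$ as the only centre of stage $j_0-1$.

The $X$-coordinates of two centres of stage $j$ differ by at least $h_j/2$. To compare different stages, we use polar coordinates in the original plane.

- The point of Part A has radius $h_j+O(h_j^2)$.
- The first point of Part B has radius $1+O(h_j^2)$ and angle $j\pi+h_j/2+O(h_j^2)$.
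- All other centres, including $x_1$, have radius in $[2,9]$ and angle $j\pi+h_j+O(h_j^2)$.

If $j'>j$, then $h_{j'}\le h_j/2$. So centres of stages $j$ and $j'$ are at distance at least $h_j/4-O(h_j^2)>h_j/5$. Give each centre of stage $j$ a disc of radius $h_j/10$. All these discs are pairwise disjoint.

*The function.* Let $\chi\in C^\infty(\mathbb R^2)$ equal $1$ for $\|x\|\le\frac1{20}$ and have support in $\|x\|<\frac1{10}$. Let $\Phi\in C^\infty(\mathbb R^2)$ vanish for $\|x\|\le10$ and equal $\|x\|^2$ for $\|x\|\ge11$. Set

$$f(x)=\Phi(x)+\sum_j\ \sum_{\text{centres }x_k\text{ of stage }j}\chi\Big(\frac{x-x_k}{h_j}\Big)\big(f_k+g_k^T(x-x_k)\big).$$

The level sets of $f$ are bounded.

Suppose that $\varepsilon_j/h_j^p$ is bounded, where $p=i+\nu$ as in Section 1. By (21), the $l$-th derivative of a term of stage $j$ is at most $C_lh_j^{p+1-l}$, with $C_l$ independent of $j$. As the supports are disjoint, the series converges in $C^{i+1}$. The bounds for $l=i+1$ and $l=i+2$ show that the derivatives of order $i+1$ of all terms are $\nu$-Hölder with a common constant. Any two points meet at most two supports, so the sum has the same property. Hence $f\in\mathcal F_p$. In case (b) this holds for every $p$, and $f\in C^\infty$.

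*The run.* Each iterate of stage $j$ lies within $2\omega_j<h_j/20$ of a centre of that stage. By Lemma 4.2(iii), $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$. Thus

$$f(x_{k+1})=f(x_k)+g_k^Ts_k,\qquad g_{k+1}^Td_k\ge0,$$

which imply (3) and (4). Admissibility also gives $\beta_k^{PRP}\ge\eta_k>0$.

If $x_k$ is produced in stage $j>j_0$, then $k\ge1/\omega_{j-1}=2^{m_j/24}$, because stage $j-1$ has been completed. By (21), $\|g_k\|\ge\frac12(24\log_2k)^{-p}$ in case (a), and $\|g_k\|\ge b_k/2$ in case (b). The finitely many earlier gradients are nonzero, and $b_k$ is nonincreasing. Therefore $g_k^{\min}\ge c\,b_k$. ■

### 4.4 Discussion

By Theorems 3.2 and 4.1, Algorithm 1 needs $\exp(\Theta(\varepsilon^{-1/p}))$ iterations in the worst case to reach $\|g_k\|\le\varepsilon$ on a function in $\mathcal F_p$ with a bounded level set. On the same functions, the argument for (11) shows that steepest descent needs only $O(\varepsilon^{-2})$ iterations with any WWP steps.

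The two proofs describe the same balance. By (14), a turn that costs little must shrink $r_k$ sharply. By Lemma 3.3, a straight passage can multiply $r_k$ by at most $\exp(12V(\varepsilon))$. The example gains a factor of about $2^m$ on each passage and spends part of it on a reversal.

The steps in Theorem 4.1 are selected from those that WWP permits. The theorem therefore limits any analysis based on (3) and (4), but it does not say that a particular line search code will choose these steps. The steps are nearly exact in one sense: in stage $j$, the cosine of the angle between $g_{k+1}$ and $d_k$ is $O(\omega_j^4)$. The experiments in [1] use SWP, to which the lower bound does not apply.

## 5. Application to the truncated direction

A simpler construction from affine pieces shows that truncation cannot replace the restart in Theorem 3.2(a).

**Theorem 5.1.** For every $t>0$, there are $f\in C^\infty(\mathbb R^2)$ with bounded level sets and an infinite run of (2) and (8), with $d_1=-g_1$, that has the following properties. Every step satisfies WWP for all permitted $\delta$ and $\sigma$, every direction satisfies $g_k^Td_k\le-\|g_k\|^2$, and $\|g_k\|\ge1$ for all $k\ge2$.

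**Proof.** Take the equilateral triangle in the upper half-plane with vertices $A=(0,0)$ and $A'=(3\sqrt3,0)$, and let $W=(2\sqrt3,0)$. Put $f(X,Y)=-Y$ within distance $\frac12$ of $A$, and $f(X,Y)=5Y$ within distance $\frac12$ of $W$. Copy this definition to the other two sides by the rotations of the triangle. The gradients near $A$, $W$ and $A'$ are

$$G=(0,-1),\qquad H=(0,5),\qquad G'=\big(\tfrac{\sqrt3}2,\tfrac12\big),$$

and $f(x)=G'^T(x-A')$ near $A'$.

Say that a state at $A$ has *type $q$* if

$$\|x-A\|\le\sqrt q,\qquad d=\Big(\frac{\sqrt{1-q^2}}q,\,1\Big),\qquad f(x)=2\sqrt3\,cq,\quad|c-0.92|\le0.001.$$

Types at the other vertices are defined by rotation. We show that, for all small $q$, two steps lead to a state of type $q'\le q/5$ at $A'$.

First move to the point $x^+$ of the ray at which $G'^T(x^+-W)=2\sqrt3\,(0.92)(5q/27)$. This step has length $2\sqrt3+o(1)$ as $q\to0$. The second coordinate of $x^+$ is $O(q)$, so $x^+=W+O(q)$. Here $\eta=30+O(q)>0$ and $\theta=5$. Thus (10) holds, and (9) gives

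$$d^+=\big(30/q+O(1),\,-5+O(q)\big).$$

For the second step, $y=G'-H$ and $G'^Ty=-\frac32$. Choose the step $s$ so that $G'^Ts=\frac32$. Then $s=(\sqrt3,0)+O(q)$, and the new point is $x'=A'+O(q)$. Since $G'^T(A'-W)=\frac32$, we have $f(x')=G'^T(x^+-W)$.

Now $\eta<0$, so (8) gives $d'=-G'-\theta(y+s)$. Hence $G'^Td'=-1$, and

$$\theta=\frac{3\sqrt3}{5q}+O(1),\qquad-(y+s)=3\sqrt3\,\big(-\tfrac12,\tfrac{\sqrt3}2\big)+O(q).$$

So the new state has type $q'=1/\|d'\|=5q/27+O(q^2)$.

Both steps end with a positive slope, so (4) holds. In units of $2\sqrt3\,q$, and up to $o(1)$, their costs are $1$ and $\frac5{12}$. The corresponding decreases of $f$ are

$$6c-5\ge0.514>\tfrac12,\qquad5(1-c)-0.92\cdot\tfrac5{27}\ge0.224>\tfrac5{24}.$$

Thus (3) holds for every $\delta<\frac12$.

To start the run, fix a small $q$ and put

$$x_2=(0,-2\sqrt3\,(0.92)q),\qquad x_1=x_2-(3,0),\qquad g_1=\big(-q/\sqrt{1-q^2},\,0\big).$$

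Let $f(x)=1+g_1^T(x-x_1)$ within distance $\frac12$ of $x_1$. The step from $x_1$ to $x_2$ satisfies (3) and (4), and it produces a state of type $q$. The seven closed discs on which $f$ has been defined are disjoint. Cut-off functions therefore extend $f$ to a $C^\infty$ function that equals $\|x\|^2$ far from the origin. ■

This run satisfies the hypotheses of [1, Theorem 3.4], read for the direction (8). In particular, Property* of [5] holds, because $|\eta_k|\le(L+t)\|g_k\|\|s_{k-1}\|/\|g_{k-1}\|^2$. That theorem therefore needs a correction for WWP steps. Its proof relies on a uniform bound for $\theta_k$, and $\theta_k$ is unbounded here. Theorem 3.2 gives a corrected statement.

## 6. Conclusion

For the four-term direction of [1], with any $t>0$ and a bounded level set, we have shown the following.

1. With a restart when $\eta_k<0$, WWP steps give $g_k^{\min}=O((\log k)^{-p})$ on $\mathcal F_p$.
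2. One function of two variables attains this order at every $k$, along a WWP run that never activates a restart or a truncation.
3. On $C^\infty$ functions, the rate of the restarted method is faster than every power of $1/\log k$, and no better guarantee is possible.
4. The restarted method has a polynomial rate if the function is real analytic or the steps satisfy SWP.
5. Truncation without a restart can fail to converge under WWP, even when sufficient descent holds.

The best exponents in item 4 remain open. In particular, we do not know whether one exponent serves all real analytic functions under WWP.
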